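# A short proof of convergence of the Monotone Structural Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of the theorem of Korytowski and Szymkat (2016) that the decision slope index tends to zero in every infinite run of the Monotone Structural Evolution (MSE) with the Armijo linesearch. The assumptions are the original ones: a finite stock of state-feedback procedures, vector fields and terminal cost of class $C^1$, uniformly bounded trajectories, and stationary nodes before each generation. The proof rests on the fact that the Hamiltonian of a node-stationary decision is constant in time. An example shows that the quadratic cost estimate in the original proof can fail for $C^1$ data, so the new argument also closes a gap.

**Keywords:** optimal control, monotone structural evolution, needle variations, Armijo linesearch, convergence

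## 1. Introduction

The Monotone Structural Evolution (MSE, see Szymkat and Korytowski, 2003) is a numerical method of optimal control which builds controls from a finite collection of feedback laws. It alternates between optimizing the switching times and inserting new arcs. Korytowski and Szymkat (2016, Theorem 2) consider the version in which the switching times are made stationary before each insertion, and the length of the new arc is chosen by an Armijo rule. Their main result is that the best available rate of cost decrease then tends to zero. The difficulty is that the number of arcs may grow without bound, so a new arc may cover arbitrarily many old switching times.

Their proof, which they model on Axelsson et al. (2008), is the only one known to us. It differentiates the cost along the whole search path, estimates the change of the adjoint along that path, and sums error terms over the covered switching times. Wardi and Egerstedt (2011) treat a related algorithm for $C^2$ data. They also estimate arc by arc, and their conclusion concerns the upper limit only.

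The purpose of this note is to prove the theorem, under its original assumptions, with none of these steps. Stationarity of the switching times means that the Hamiltonian takes the same value on all arcs. To first order, the effect of an insertion therefore does not depend on which arcs it covers, and it is found by a single integration with the unperturbed adjoint.

The tools are classical, and only their use in this proof is claimed as new. Constancy of the Hamiltonian is familiar from the maximum principle (Pontryagin et al., 1962). The computation of a cost increment by pairing the adjoint with the state increment goes back to Rozonoer (1959). Increment formulas of this kind underlie the descent methods of Mayne and Polak (1975) and Wachsmuth (2024). The final step is the usual sufficient descent argument (Armijo, 1966, Polak, 1997).

Section 2 collects the definitions. Section 3 states the algorithm and derives the theorem from one lemma, which is proved in Section 4. Section 5, not needed for the proof, discusses the quadratic estimate used in the original paper.

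The control system under consideration is

$$\dot x(t)=f(x(t),u(t)),\quad t\in[0,T],\quad x(0)=x^0, \tag{1}$$

with $x(t)\in R^n$ and given $x^0$ and $T>0$. The cost $q(x(T))$ is minimized over piecewise continuous controls with values in a set $U\subset R^m$, and $q$ is of class $C^1$. All that is needed of $f$ is contained in Assumption 1 below. The symbol $\partial$ stands for the transposed Jacobian, so gradients are columns.

## 2. Elements of the MSE

The definitions are those of Korytowski and Szymkat (2016). The *stock* $\Xi$ is a finite nonempty set of *control procedures* $P:R^n\to U$, and we write $f_P(x)=f(x,P(x))$. A *decision* $\xi=(S,\tau)$ consists of procedures $S_1,\dots,S_N\in\Xi$ and *nodes* $0=\tau_0\le\tau_1\le\dots\le\tau_N=T$, where $N\ge1$ is arbitrary. Its trajectory solves

$$\dot x(t)=F(t,x(t)),\quad x(0)=x^0,\qquad F(t,\cdot)=f_{S_i}\ \text{ for } t\in[\tau_{i-1},\tau_i[, \tag{2}$$

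and its cost is $\Sigma(\xi)=q(x(T))$. The following assumption is in force throughout.

**Assumption 1.** *The trajectories of all decisions exist on $[0,T]$ and stay in one compact set $B\subset R^n$. Each $f_P$, $P\in\Xi$, is of class $C^1$ in a neighborhood of $B$.*

The *adjoint* of $\xi$ is the solution of

$$\dot\psi(t)=-\partial_xF(t,x(t))\,\psi(t),\quad \psi(T)=-\partial q(x(T)). \tag{3}$$

If $\tau_{i-1}<\tau_i<\tau_{i+1}$, then

$$\partial_{\tau_i}\Sigma(\xi)=\psi(\tau_i)^\top\big(f_{S_{i+1}}(x(\tau_i))-f_{S_i}(x(\tau_i))\big). \tag{4}$$

This formula is standard (see Sirisena, 1974, or Aghaee and Hager, 2021, who write it as a jump of the Hamiltonian). It is also verified at the end of Section 4.

A decision is *node-stationary* if its nodes are distinct and $\partial_{\tau_i}\Sigma(\xi)=0$ for $0<i<N$. For such a decision, the *slope index* of a pair $P\in\Xi$, $\theta\in[0,T]$ is

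$$D_{P,\theta}(\xi)=\psi(\theta)^\top\big(f_{S_i}(x(\theta))-f_P(x(\theta))\big),\quad \theta\in[\tau_{i-1},\tau_i]. \tag{5}$$

By (4), the two expressions available at an interior node agree, so $D_{P,\theta}(\xi)$ is continuous in $\theta$. The *decision slope index* is

$$D(\xi)=\min_{P\in\Xi}\ \min_{0\le\theta\le T}D_{P,\theta}(\xi).$$

The choice $P=S_1$, $\theta=0$ shows that $D(\xi)\le0$. The decision is *stationary* if $D(\xi)=0$.

## 3. On infinite convergence of the MSE algorithm

For $P\in\Xi$ and a closed interval $I\subset[0,T]$ of length $|I|>0$, let $\xi[P,I]$ be the decision that uses $P$ on $I$, and the same procedures as $\xi$ at all other times.

A *spike generation* inserts into a node-stationary decision $\xi$ an arc of zero length, with a procedure $P$, at a time $\theta$. The linesearch then widens this arc in both directions, that is, it moves along the decisions

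$$\xi_\lambda=\xi[P,I_\lambda],\qquad I_\lambda=[\theta-\lambda,\theta+\lambda]\cap[0,T].$$

The nodes of $\xi_\lambda$ form the broken line $c(\lambda)$ of the original paper. Clearly,

$$\lambda\le|I_\lambda|\le2\lambda\quad\text{for } 0<\lambda\le\tfrac12T. \tag{6}$$

Fix $\alpha\in\,]0,1[$ and numbers $\tfrac12T\ge\lambda_1>\lambda_2>\dots$ tending to zero. The *Armijo step* $\Lambda$ is the largest $\lambda_j$ for which

$$\Sigma(\xi_{\lambda_j})-\Sigma(\xi)\le\alpha\lambda_jD_{P,\theta}(\xi). \tag{7}$$

The algorithm below is Algorithm 2 of Korytowski and Szymkat (2016).

**Algorithm 1.**

*Step 0.* Fix $\gamma\in\,]0,1]$, take any decision $\hat\xi$, and put $k:=1$.

*Step 1.* By optimizing the nodes and removing redundant arcs, obtain a node-stationary decision $\xi^k$, with distinct adjacent procedures, such that $\Sigma(\xi^k)\le\Sigma(\hat\xi)$.

*Step 2.* Stop if $D(\xi^k)=0$. Otherwise, generate a spike with any $P$ and $\theta$ satisfying $D_{P,\theta}(\xi^k)\le\gamma D(\xi^k)$.

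*Step 3.* Compute the Armijo step $\Lambda$ for $\xi=\xi^k$. Put $\hat\xi:=\xi_\Lambda$ and $k:=k+1$, and go to Step 1.

Only one estimate is needed. Its proof is given in Section 4.

**Lemma 1.** *Under Assumption 1, for every $\eta>0$ there is a $\delta>0$ such that*

$$\big|\,\Sigma(\xi[P,I])-\Sigma(\xi)-|I|\,D_{P,\theta}(\xi)\,\big|\le\eta\,|I|$$

*for every node-stationary $\xi$, every $P\in\Xi$, every closed interval $I\subset[0,T]$ with $0<|I|\le\delta$, and every $\theta\in I$.*

**Theorem 1** (Korytowski and Szymkat, 2016, Theorem 2). *Under Assumption 1, the Armijo step in Step 3 always exists. If Algorithm 1 produces an infinite sequence $\xi^1,\xi^2,\dots$, then $D(\xi^k)\to0$ as $k\to\infty$.*

**Proof.** Given $\varepsilon>0$, take $\delta$ from Lemma 1 for $\eta=(1-\alpha)\gamma\varepsilon$, and fix $j$ with $2\lambda_j\le\delta$. Consider any iteration in which $D(\xi^k)\le-\varepsilon$, and let $d=D_{P,\theta}(\xi^k)$ be the slope index chosen in Step 2. Then $d\le-\gamma\varepsilon$, whence $d+\eta\le\alpha d<0$. By Lemma 1 and (6),

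$$\Sigma(\xi_{\lambda_j})-\Sigma(\xi^k)\le|I_{\lambda_j}|\,(d+\eta)\le\alpha\lambda_jd.$$

Thus $\lambda_j$ satisfies (7), so $\Lambda$ exists and $\Lambda\ge\lambda_j$. It follows that

$$\Sigma(\xi^{k+1})\le\Sigma(\xi_\Lambda)\le\Sigma(\xi^k)+\alpha\Lambda d\le\Sigma(\xi^k)-\alpha\gamma\varepsilon\lambda_j.$$

Every iteration that reaches Step 3 has $D(\xi^k)\le-\varepsilon$ for some $\varepsilon>0$. Hence the Armijo step always exists and the costs $\Sigma(\xi^k)$ decrease. They are bounded below by $\min_Bq$, and $j$ depends on $\varepsilon$ but not on $k$. For each $\varepsilon>0$, therefore, only finitely many $k$ satisfy $D(\xi^k)\le-\varepsilon$. As $D(\xi^k)\le0$, the theorem follows. ■

## 4. Proof of Lemma 1

For the moment let $\xi$ be any decision, with trajectory $x$ and adjoint $\psi$. Let $y$ be the trajectory of $\xi[P,I]$, let $\theta\in I$, and put $\ell=|I|$. All the terms $O(\ell)$ and $o(\ell)$ below, as $\ell\to0$, are uniform in $\xi$, $P$, $I$, $\theta$ and $t$.

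*Bounds.* Let $g$ range over the finitely many functions $q$ and $f_P$, $P\in\Xi$. There is a constant $K$ which bounds $g$, $\partial g$ and the Lipschitz constant of $g$ on $B$, and

$$g(b)-g(a)=\partial g(a)^\top(b-a)+o(\|b-a\|)\quad\text{uniformly for } a,b\in B. \tag{8}$$

Convexity of $B$ is not required here. Short segments with ends in $B$ lie in a compact neighborhood of $B$ on which $\partial g$ is bounded and uniformly continuous. For the remaining pairs $a,b$, the Lipschitz bound follows from the boundedness of $g$.

Gronwall's inequality gives $\|\psi\|\le Ke^{KT}$, so $\dot x$ and $\dot\psi$ are uniformly bounded. Moreover, $\|\dot x-\dot y\|$ is at most $2K$ on $I$, and at most $K\|x-y\|$ outside $I$. The same inequality then gives $\|x-y\|\le2Ke^{KT}\ell$ on $[0,T]$.

*The cost increment.* Put

$$w=\psi^\top(x-y),\qquad H=\psi^\top\dot x.$$

The function $w$ is continuous and piecewise $C^1$, with $w(0)=0$. By (3) and (8),

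$$w(T)=\partial q(x(T))^\top(y(T)-x(T))=\Sigma(\xi[P,I])-\Sigma(\xi)+o(\ell).$$

Outside $I$, again by (3) and (8),

$$\dot w=\psi^\top\big(F(t,x)+\partial_xF(t,x)^\top(y-x)-F(t,y)\big)=o(\ell).$$

On $I$ we have $\psi(t)=\psi(\theta)+O(\ell)$ and $y(t)=x(\theta)+O(\ell)$, so

$$\dot w=H-\psi^\top f_P(y)+\dot\psi^\top(x-y)=H-\psi(\theta)^\top f_P(x(\theta))+O(\ell).$$

Integration of $\dot w$ over $[0,T]$ yields

$$\Sigma(\xi[P,I])-\Sigma(\xi)=\int_I\big(H(t)-\psi(\theta)^\top f_P(x(\theta))\big)\,\mathrm dt+o(\ell). \tag{9}$$

*Constancy of the Hamiltonian.* On the $i$th arc $H=\psi^\top f_{S_i}(x)$, and by (2) and (3)

$$\dot H=-\psi^\top\partial f_{S_i}(x)^\top f_{S_i}(x)+\psi^\top\partial f_{S_i}(x)^\top f_{S_i}(x)=0.$$

Thus $H$ has a constant value $H_i$ on that arc, and (4) reads $\partial_{\tau_i}\Sigma(\xi)=H_{i+1}-H_i$. If $\xi$ is node-stationary, all the $H_i$ are equal. By (5), the integrand in (9) is then the constant $D_{P,\theta}(\xi)$, which proves the lemma. ■

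Formula (4) need not be taken from the literature, since (9) and the constancy of $H$ on each arc were obtained without it. Put $\theta=\tau_i$ in (9). Moving $\tau_i$ to the right by a small $\ell$ corresponds to $P=S_i$ and $I=[\tau_i,\tau_i+\ell]$, and changes the cost by $(H_{i+1}-H_i)\ell+o(\ell)$. Moving it to the left corresponds to $P=S_{i+1}$ and $I=[\tau_i-\ell,\tau_i]$, and changes the cost by $(H_i-H_{i+1})\ell+o(\ell)$. Together these give (4).

## 5. Observations on the quadratic estimate

The original proof goes through Lemma 4 of Korytowski and Szymkat (2016). That lemma asserts that there is a constant $L>0$ such that, for every node-stationary $\xi$ with $D_{P,\theta}(\xi)<0$,

$$\Sigma(\xi_\lambda)\le\Sigma(\xi)+D_{P,\theta}(\xi)\lambda+\tfrac12L\lambda^2 \tag{10}$$

whenever $0<\lambda\le\min(-2L^{-1}D_{P,\theta}(\xi),\tfrac12T)$. With data of class $C^1$ only, this can fail.

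**Example 1.** Let $\dot x=u$, $x^0=0$, $T=1$, $U=[0,1]$ and $q(x)=|x|^{3/2}-x$. Let the stock consist of $P_0\equiv0$ and $P_1\equiv1$. The function $q$ is of class $C^1$, and Assumption 1 holds with $B=[0,1]$. The decision $\xi$ with the single arc $P_0$ is node-stationary, with $x\equiv0$, $\psi\equiv1$ and $D(\xi)=D_{P_1,0}(\xi)=-1$. For $P=P_1$ and $\theta=0$,

$$\Sigma(\xi_\lambda)-\Sigma(\xi)=-\lambda+\lambda^{3/2}.$$

Whatever the value of $L$, this contradicts (10) for small $\lambda$. The step of the original argument that breaks down is the Lipschitz dependence of the adjoint on $\lambda$. Here the adjoint of $\xi_\lambda$ equals $1-\tfrac32\lambda^{1/2}$.

Theorem 1 covers this example, since its proof requires only a remainder $o(\ell)$. With more regularity, the quadratic estimate follows from the same computation.

**Observation 1.** *Let Assumption 1 hold, and let $\partial q$ and all $\partial f_P$ be Lipschitz continuous in a neighborhood of $B$. Then there is an $L>0$ such that (10) holds for every node-stationary $\xi$, all $P$ and $\theta$ with $D_{P,\theta}(\xi)<0$, and every $\lambda\in\,]0,\tfrac12T]$.*

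**Proof.** The remainder in (8) is now at most a constant times $\|b-a\|^2$ for all $a,b\in B$. Every term $o(\ell)$ in Section 4 thus becomes $O(\ell^2)$, and

$$\Sigma(\xi[P,I])-\Sigma(\xi)\le|I|\,D_{P,\theta}(\xi)+C|I|^2$$

for all $I$ containing $\theta$, with a constant $C>0$. By (6), inequality (10) holds with $L=8C$. ■

## References

AGHAEE, M. and HAGER, W.W. (2021) The switch point algorithm. arXiv:2011.10022.

ARMIJO, L. (1966) Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, **16** (1), 1–3.

AXELSSON, H., WARDI, Y., EGERSTEDT, M. and VERRIEST, E.I. (2008) Gradient descent approach to optimal mode scheduling in hybrid dynamical systems. *Journal of Optimization Theory and Applications*, **136** (2), 167–186.

KORYTOWSKI, A. and SZYMKAT, M. (2016) On convergence of the Monotone Structural Evolution. *Control and Cybernetics*, **45** (4).

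MAYNE, D.Q. and POLAK, E. (1975) First-order strong variation algorithms for optimal control. *Journal of Optimization Theory and Applications*, **16**, 277–301.

POLAK, E. (1997) *Optimization: Algorithms and Consistent Approximations.* Springer.

PONTRYAGIN, L.S., BOLTYANSKII, V.G., GAMKRELIDZE, R.V. and MISHCHENKO, E.F. (1962) *The Mathematical Theory of Optimal Processes.* Interscience, New York.

ROZONOER, L.I. (1959) L.S. Pontryagin's maximum principle in the theory of optimum systems, I. *Automation and Remote Control*, **20**, 1288–1302.

SIRISENA, H.R. (1974) A gradient method for computing optimal bang-bang control. *International Journal of Control*, **19**, 257–264.

SZYMKAT, M. and KORYTOWSKI, A. (2003) Method of monotone structural evolution for control and state constrained optimal control problems. *European Control Conference ECC 2003*, Cambridge, U.K.

WACHSMUTH, D. (2024) A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle. arXiv:2406.19010.

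WARDI, Y. and EGERSTEDT, M. (2011) Algorithm for optimal mode scheduling in switched systems. arXiv:1107.3099.
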